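# Offline Neural Contextual Bandits beyond the Kernel Regime: Feature Learning, Masking and the Exact Learning Curve

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for offline policy learning with neural networks usually linearize the network or assume an optimization oracle. We study what is achievable in polynomial time when the features must be learned. Contexts are Gaussian in dimension $d$, and the reward belongs to an arbitrary compact class of functions of finitely many unknown linear features. The behaviour policy is unknown and adaptive, may depend on the whole context, and need only cover optimal actions.

We define dimension-free numbers $\varepsilon_2\ge\varepsilon_3\ge\cdots$. A polynomial-time algorithm comes arbitrarily close to sub-optimality $\varepsilon_k$ with $O(d^{k/2}\log d)$ samples. No efficient statistical query algorithm beats $\varepsilon_k$ at sample size $d^{(k+1)/2-\delta}$. For bias-free ReLU networks of any depth with Gaussian reward noise we prove $\varepsilon_2=0$, so nearly linear sample size suffices. For well-conditioned two-layer networks we obtain sub-optimality $O(d\log n/n)$. In contrast, moving the logging probabilities by $0.01$ can raise the exponent of $d$ by an arbitrary amount for other rewards.

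## 1 Introduction

Offline policy learning (OPL) seeks a good policy from a log that somebody else collected. Nguyen-Tang et al. (2022) asked whether this can be done efficiently with neural networks when the log is adaptive and covers only an optimal policy. They analysed the neural tangent kernel regime, where features are fixed at initialization. That regime is restrictive. With $d^\alpha$ samples, rotation-invariant kernel regression fits only a polynomial of degree $\lfloor\alpha\rfloor$, so it cannot learn even one neuron to vanishing error (Ghorbani et al., 2021).

Learning the features raises three difficulties.

**Distributional shift.** Efficient methods find features through low-degree correlations between contexts and outcomes. A behaviour policy can cancel these correlations and create false ones. An adaptive policy can also react to the learner's sampling noise.

**Optimization.** Pessimism over a general class requires a non-convex search through all rewards consistent with the log. An oracle assumption hides the cost of this search.

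**Generalization.** A feature that the learner cannot find may still influence both the logged action and the reward. It then acts as an unobserved confounder, although the whole context was recorded.

We address these difficulties for Gaussian contexts and a fixed number of features.

- We identify the limiting minimax sub-optimality at sample size $n=d^\alpha$, for all $\alpha>1$ outside the half-integers. It is a step function of $\alpha$. The upper bound is a polynomial-time algorithm, and the lower bound holds in the statistical query (SQ) model.
- We show that single-policy coverage suffices to learn bias-free deep ReLU rewards from $O(d\log d)$ adaptive samples with Gaussian noise. For two layers, a final pass of stochastic gradient descent (SGD) gives the rate $d\log n/n$.
- We show that nearly uniform logs, and even logs of an optimal policy, can be much harder than uniform logs.

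**Notation.** We write $\|\cdot\|$ for Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\sigma$ for the ReLU and $\psi$ for the logistic function. The standard Gaussian measure and its density are both denoted by $\gamma$. Constants $c,C$ never depend on $d$ or $n$.

## 2 Background

### 2.1 Stochastic Contextual Bandits

There are $K\ge2$ arms. The context $X_t\in\mathbb R^{K\times d}$ has one row $x_{t,a}$ per arm. The action is $a_t\sim\mu_t(\cdot\mid X_t)$, where $\mu_t$ may depend on the earlier data $\mathcal D_{t-1}$. We write $\mathbb E_{t-1}$ for expectation given $\mathcal D_{t-1}$.

The reward $r_t$ has mean $h(X_t,a_t)\in[0,1]$. The feedback is either Bernoulli (*clicks*) or *Gaussian* with known positive variance. The learner sees $n$ triples $(X_t,a_t,r_t)$ and no action probabilities. Its loss is
$$\mathrm{SubOpt}(\pi)=\mathbb E\big[\max_a h(X,a)-h(X,\pi(X))\big].$$

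### 2.2 Networks with Unknown Features

Fix $m$. Let $\mathcal G$ be a known set of continuous maps $g:\mathbb R^{K\times m}\to[0,1]^K$, compact under uniform convergence on bounded sets. We assume
$$h(X,a)=g_a(XU),\qquad g\in\mathcal G,\quad U\in\mathbb R^{d\times m},\quad U^\top U=I,$$
with $g$ and $U$ unknown. This covers networks of any depth with bounded Lipschitz constant whose first layer has rank at most $m$. One network applied to every arm corresponds to $g_a(z)=\psi(f(z_a))$. A shared context with one output head per arm corresponds to $g$ depending only on the first row.

### 2.3 Masked Features

The next definition describes a learner that knows $s$ directions. It does not involve $d$.

**Definition 2.1.** A *model* with $s\ge0$ visible features is a triple $(g,A,\mu)$ with $g\in\mathcal G$, $A\in\mathbb R^{s\times m}$ and $A^\top A\preceq I$. Let $v\in\mathbb R^{K\times s}$ and $\zeta\in\mathbb R^{K\times m}$ be independent standard Gaussians, and set
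$$B=(I-A^\top A)^{1/2},\qquad e=\zeta B,\qquad z=vA+e .$$
The action is $a\sim\mu(\cdot\mid v,\zeta)$, where $\mu$ gives mass at least $1/\kappa$ to $\arg\max_b g_b(z)$. The reward $r$ has mean $g_a(z)$. The *visible law* is the law of $(v,a,r)$.

The model is *$k$-masked* if
$$\mathbb E[p(e)\mid v,a,r]=\mathbb E\,p(e)\quad\text{for every polynomial $p$ of degree at most }k. \tag{1}$$

Replacing $\mu$ by $\mathbb E[\mu\mid v,e]$ preserves the law of $(v,e,a,r)$ and makes (1) hold for polynomials in $\zeta$. We do this whenever convenient.

A policy that uses only $v$ has sub-optimality $\mathbb E\,\mathrm{gap}(v,\pi(v))$, where
$$\mathrm{gap}(v,a)=\mathbb E\big[\max_b g_b(z)-g_a(z)\mid v\big].$$

## 3 Algorithm

The algorithm reads the log in consecutive blocks and grows a subspace of features. In each block it chooses a policy that guards against all nearly masked explanations of the data. If the truth is not among these explanations, the subspace gains a definite part of $U$.

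**Hermite tensors.** Let $H_j(\xi)=(-1)^j\nabla^j\gamma(\xi)/(\sqrt{j!}\,\gamma(\xi))$. The maps $S\mapsto\langle S,H_j\rangle$ are isometries from symmetric tensors onto mutually orthogonal subspaces of $L^2(\gamma)$. Hence, for every tensor $S$ and random variable $c$,
$$\mathbb E\langle S,H_j\rangle^2\le\|S\|_F^2,\qquad \|\mathbb E[cH_j]\|_F^2\le\mathbb Ec^2. \tag{2}$$
The polynomial $\langle H_j(\xi),w^{\otimes j}\rangle$ depends only on $\langle w,\xi\rangle$ and $\|w\|$.

**Tests.** Enumerate as $\phi_1,\phi_2,\dots$ the functions $1\{a=a_0\}\cos(\theta r)$ and $1\{a=a_0\}\sin(\theta r)$, with $a_0$ an arm and $\theta$ rational. A *$D$-test* is a product $G=\phi_i(a,r)q(v)$ with $i\le D$ and $q$ a polynomial of degree at most $D$ satisfying $\mathbb Eq^2\le1$. Let $(q_\alpha)$ be an orthonormal basis of the polynomials of degree at most $D$.

Two models are *$D$-close* if their expectations of every $D$-test differ by at most $4/D$. A model is *$D$-almost masked* if
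$$\big|\mathbb E\big[G\,\langle H_j(\zeta),(\omega B)^{\otimes j}\rangle\big]\big|\le1/D \tag{3}$$
for all $D$-tests $G$, all $1\le j\le k$, and all $\omega\in\mathbb R^{K\times m}$ with $\|\omega\|_F\le1$.

**A computable seminorm.** For $S\in(\mathbb R^N)^{\otimes j}$, let $\|S\|_*$ be the Euclidean norm if $j=1$, and the operator norm of the square unfolding if $j$ is even. If $j=2\ell+1\ge3$, write $S_1,\dots,S_N$ for the slices along the first index and put
$$\|S\|_*^2=\max_\Omega\sum_i\langle\Omega,S_i\otimes S_i\rangle .$$
Here $\Omega$ ranges over symmetric tensors of order $4\ell$ whose square unfolding is positive semidefinite with trace one. This is a semidefinite program. In all cases,
$$|\langle S,w^{\otimes j}\rangle|\le\|S\|_*\le\|S\|_F\qquad(\|w\|\le1). \tag{4}$$

**Algorithm 1 (Pessimism over masked features).** The parameters are $k,D,\eta,L$, the number of blocks $J$ and the block length $n_0$. Start with an empty orthonormal matrix $V$. For each block:

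1. Let $V$ have $s$ columns and orthonormal complement $V_\perp$. Put $v_t=X_tV$ and $\xi_t=X_tV_\perp$. View $\xi_t$ as a vector in $\mathbb R^N$, where $N=K(d-s)$.

2. Average each $\phi_iq_\alpha$ over the block. Round the averages to a fixed grid, changing the value of any $D$-test by at most $1/D$. Let $\mathcal M$ contain the $D$-almost masked models that match all these test values within $2/D$. Record the policy $X\mapsto\pi(XV)$, where $\pi$ approximately minimizes the largest sub-optimality over $\mathcal M$. If $\mathcal M$ is empty, record any policy.

3. For each $i\le D$, $j\le k$ and $\alpha$, compute
$$\widehat T_{ij\alpha}=\frac1{n_0}\sum_t\phi_i(a_t,r_t)\,q_\alpha(v_t)\,1\{\|v_t\|_F\le L,\ \|\xi_t\|^2\le2N\}\,H_j(\xi_t).$$
Let $\widetilde T_{ij\alpha}$ minimize $\|T\|_F^2$ subject to $\|T-\widehat T_{ij\alpha}\|_*\le\eta$.

4. Unfold each $\widetilde T_{ij\alpha}$ as an $N\times N^{j-1}$ matrix. For each $(i,j)$, take the top $16D^2$ eigenvectors of $\sum_\alpha\widetilde T_{ij\alpha}\widetilde T_{ij\alpha}^\top$ and view them as $K\times(d-s)$ matrices. Extend $V$ by the span of their rows, mapped into $\mathbb R^d$ by $V_\perp$.

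Return one of the $J$ recorded policies, chosen uniformly.

We always have $s\le16KkD^3J$. Step 2 is therefore a lookup in a finite table of piecewise constant policies, and the table does not depend on $d$. Step 3 is convex. We solve it by the ellipsoid method, with additive error $\eta$ in both the objective and the constraint. The running time is $C\,d^{O(k)}$.

## 4 Generalization Analysis

**Assumption 4.1.** The entries of $X_t$ are independent standard Gaussians, independent of $\mathcal D_{t-1}$.

**Assumption 4.2.** Almost surely, $\mu_t(\arg\max_a h(X_t,a)\mid X_t)\ge1/\kappa$ for every $t$.

Assumption 4.2 is implied by the empirical single-policy concentration (eSPC) condition of Nguyen-Tang et al. (2022). Throughout, $K,m,\kappa,\mathcal G$ and the feedback type are fixed and known.

For models $\mathfrak m_1,\dots,\mathfrak m_M$ with the same $s$, define their *risk*
$$\mathcal R(\mathfrak m_1,\dots,\mathfrak m_M)=\mathbb E\min_a\frac1M\sum_{i=1}^M\mathrm{gap}_i(v,a).$$
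Let $\varepsilon_k$ be the supremum of this risk over all $s$ and all finite lists of $k$-masked models with a common visible law.

An SQ learner accesses a stationary log through the oracle $\mathrm{VSTAT}(n)$ (Feldman et al., 2017). Given a function $\Phi(X,a,r)\in[0,1]$ with mean $p$, the oracle returns $p$ up to error $\max\{1/n,\sqrt{p(1-p)/n}\}$.

**Theorem 4.1 (Learning curve).** *Let $k\ge2$ and $\epsilon,\delta>0$. There are $C,\beta>0$ such that the following hold for all large $d$.*

*(i) Under Assumptions 4.1 and 4.2, Algorithm 1 with suitable parameters uses $Cd^{k/2}\log d$ samples and satisfies*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\varepsilon_k+\epsilon .$$

*(ii) Let $n\le d^{(k+1)/2-\delta}$. For every learner making at most $\exp(d^\beta)$ queries to $\mathrm{VSTAT}(n)$, there are a stationary instance satisfying both assumptions and a valid oracle for which*
$$\mathbb E\,\mathrm{SubOpt}(\hat\pi)\ge\varepsilon_k-\epsilon .$$

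Thus at $n=d^\alpha$, with $\alpha>1$ and $2\alpha\notin\mathbb Z$, the two bounds meet at $\varepsilon_{\lfloor2\alpha\rfloor}$. The next theorem evaluates these numbers.

**Theorem 4.2.** *The following hold for every $\kappa$.*

*(a) Let $g_a(z)=\psi(f(z_a))$. Let $f$ range over the $\Lambda$-Lipschitz functions with $f(\lambda z)=\lambda f(z)$ for $\lambda>0$, or over polynomials with bounded degree and coefficients. With Gaussian feedback, $\varepsilon_2=0$.*

*(b) For polynomials $f$ of degree at most $k$ with bounded coefficients, and with clicks, $\varepsilon_k=0$. If $\kappa\ge K$ and the coefficient bound is large enough, then $\varepsilon_{k-1}>0$.*

*(c) If all $g_a$ are $\Lambda$-Lipschitz, then $\varepsilon_k\le C(K,m,\Lambda)/\sqrt k$ for either feedback.*

Part (a) includes bias-free ReLU networks of every depth. For two layers we also obtain a rate in $n$.

**Theorem 4.3.** *Let $h(X,a)=\psi\big(\sum_{i=1}^m b_i\sigma(\langle w_i,x_a\rangle)\big)$. The signs $b_i\in\{\pm1\}$ and the matrix $W=[w_1,\dots,w_m]$ are unknown, and $W$ has singular values in $[1/\Lambda,\Lambda]$. Under Assumptions 4.1 and 4.2 with Gaussian feedback, for large $d$ and all $n\ge2$, a polynomial-time algorithm achieves*
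$$\mathrm{SubOpt}(\hat\pi)\le C\,\frac{d\log n}{n}$$
*with probability at least $0.99$.*

We add three remarks. *First*, Theorem 4.1 needs no identifiability or margin condition. It gives the limiting error even when the features cannot be recovered.

*Second*, the hard instances use stationary policies that depend on boundedly many directions. Adaptivity and high-dimensional selection therefore do not change the curve.

*Third*, the results have limits. The constants come from compactness and are not explicit. As is usual in this area, part (i) uses samples while part (ii) concerns a restricted model of computation. Appendix A shows that the hard instances also defeat low-degree tests. We do not prove hardness for all polynomial-time algorithms.

| Work | Reward | Logging | Optimization | Guarantee |
|---|---|---|---|---|
| Nguyen-Tang et al. (2022) | Kernel regime | Adaptive, eSPC | SGD | $\tilde O(\kappa\sqrt{\tilde d/n})$, with $\tilde d$ a kernel dimension |
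| Nguyen-Tang & Arora (2024) | General class | Fixed, partial coverage | Oracle | Near-minimax statistical rates |
| Damian et al. (2025) | Few unknown features | No selection | Polynomial time | Threshold for recovering features |
| This paper | Few unknown features | Adaptive, eSPC | Polynomial time | Limiting error at $n=d^\alpha$ |

## 5 Related Work

**OPL with function approximation.** Pessimism and single-policy coverage were developed by Jin et al. (2021), Rashidinejad et al. (2021) and Xie et al. (2021). Nguyen-Tang & Arora (2024) give statistical rates for general classes. Higuchi et al. (2026) study feature learning by single-index reward models for policy optimization. Jain et al. (2026) study off-policy evaluation with finite-width networks when $n$ is proportional to $d$. We know of no earlier determination of the computational learning curve under an unknown behaviour policy. Step 2 borrows the minimax-regret treatment of confounding from Kallus & Zhou (2021).

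**Neural networks.** Damian et al. (2024, 2025) established thresholds of the form $d^{k/2}$ for supervised single-index and multi-index models. The closest algorithms are those of Diakonikolas et al. (2025a,b). They grow a subspace from conditional moments under label corruption, and prove SQ bounds from conditional moment matching. We use both ideas. The underlying hidden-direction construction is due to Diakonikolas, Kane & Stewart (2017).

The proof of Theorem 4.2(a) adapts the filtering idea of Chen & Meka (2020) and Chen, Klivans & Meka (2021). The odd-order seminorm follows Hopkins, Shi & Steurer (2015) and Barak & Moitra (2016).

The new ingredients are the exact value $\varepsilon_k$ under partial coverage, a compactness argument that is uniform in the number of visible features, and tensor denoising at $d^{k/2}\log d$ samples with adaptively chosen labels.

## 6 Examples

Two examples isolate the effect of the behaviour policy. In both, $K=2$, $m=1$ and $s=0$, and $z$ denotes the feature of the first row.

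**A small bias can raise the exponent arbitrarily.** Fix $k$. By counting dimensions, there is a nonzero continuous piecewise linear $u$, supported in $(0,1)$ with $|u|\le0.02$, that is orthogonal in $L^2(\gamma)$ to all polynomials of degree at most $k$. Use clicks and set
$$g_1=\frac12,\qquad g_2=\frac1{2(1+u)},\qquad \mu(2\mid z)=\frac{1+u}2\in[0.49,0.51].$$
Each probability $P(a,r\mid z)$ is a constant plus a multiple of $u$, so the model is $k$-masked. Since $u$ takes both signs, neither arm is always optimal. Hence $\varepsilon_k>0$ for $\kappa\ge2.05$.

However, $\mathbb E[zg_2]=\frac12\mathbb E[zu^2/(1+u)]>0$. With uniform logs, averaging $1\{a_t=2\}r_tx_{t,1}$ finds the feature to any fixed accuracy from $O(d)$ samples. Recorded action probabilities allow the same by reweighting.

**Optimal logs can give infinitely many steps.** For $w\in[0,1]$ let
$$\tau_w(z)=\sigma(z)-2\sigma(z-w)+\sigma(z-2w),\qquad g_1=1-\tau_w(z),\qquad g_2=1-\tau_w(-z).$$
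Put $u=\operatorname{sign}z$ on $(-2w,2w)$. For fixed $k$ and small $w$, a correction of size $O(w)$ on $[1,2]$ makes $u$ orthogonal to polynomials of degree at most $k$. Set $u=0$ elsewhere.

The policy $\mu(2\mid z)=(1+u)/2$ is optimal and always has mean reward one, so the model is $k$-masked. Each fixed arm loses $\mathbb E\tau_w>0$. For this class of three-neuron networks, $\varepsilon_k>0$ for every $k$, with $\kappa=1$ and either feedback. Uniform logs again reveal the feature, since $\mathbb E[zg_1]<0$.

## 7 Conclusion

For Gaussian contexts and finitely many features, efficient offline learning is governed by which features the behaviour policy can mask. Single-policy coverage prevents masking for bias-free ReLU networks with Gaussian feedback, but not in general. Explicit constants, non-Gaussian contexts and attaining the whole curve by gradient training remain open.

## References

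- Barak, Moitra (2016). Noisy tensor completion via the sum-of-squares hierarchy. COLT.
- Chen, Klivans, Meka (2021). Learning deep ReLU networks is fixed-parameter tractable. FOCS.
- Chen, Meka (2020). Learning polynomials in few relevant dimensions. COLT.
- Damian, Lee, Bruna (2025). The generative leap: sharp sample complexity for efficiently learning Gaussian multi-index models.
- Damian, Pillaud-Vivien, Lee, Bruna (2024). Computational-statistical gaps in Gaussian single-index models. COLT.
- Diakonikolas, Iakovidis, Kane, Zarifis (2025a). Robust learning of multi-index models via iterative subspace approximation.
- Diakonikolas, Iakovidis, Kane, Ren (2025b). Algorithms and SQ lower bounds for robustly learning real-valued multi-index models.
- Diakonikolas, Kane, Stewart (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. FOCS.
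- Feldman, Grigorescu, Reyzin, Vempala, Xiao (2017). Statistical algorithms and a lower bound for detecting planted cliques. JACM.
- Ghorbani, Mei, Misiakiewicz, Montanari (2021). Linearized two-layers neural networks in high dimension. Ann. Statist.
- Higuchi, Kawata, Wachi, Takakura, Miyaguchi, Suzuki (2026). How neural reward models learn features for policy optimization: a single-index analysis. arXiv:2605.24749.
- Hopkins, Shi, Steurer (2015). Tensor principal component analysis via sum-of-squares proofs. COLT.
- Jain, Braun, Imaizumi (2026). High-dimensional off-policy evaluation without sample splitting using an Onsager correction. arXiv:2611.08794.
- Jin, Yang, Wang (2021). Is pessimism provably efficient for offline RL? ICML.
- Kallus, Zhou (2021). Minimax-optimal policy learning under unobserved confounding. Management Science.
- Nguyen-Tang, Arora (2024). On the statistical complexity of offline decision-making. ICML; arXiv:2501.06339.
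- Nguyen-Tang, Gupta, Nguyen, Venkatesh (2022). Offline neural contextual bandits: pessimism, optimization and generalization. ICLR; arXiv:2111.13807.
- Rashidinejad, Zhu, Ma, Jiao, Russell (2021). Bridging offline reinforcement learning and imitation learning: a tale of pessimism. NeurIPS.
- Tropp (2011). Freedman's inequality for matrix martingales. Electron. Commun. Probab.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- Xie, Cheng, Jiang, Mineiro, Agarwal (2021). Bellman-consistent pessimism for offline reinforcement learning. NeurIPS.

## A Proof of Theorem 4.1

The upper bound rests on two lemmas, proved in Appendix B. The first says that approximate masking costs little more than exact masking.

**Lemma A.1.** *For every $\epsilon>0$ there is $D$ with the following property. For every $s$ and every family of $D$-almost masked, pairwise $D$-close models with $s$ visible features, some policy has sub-optimality at most $\varepsilon_k+\epsilon$ in all of them.*

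The second controls the noise in Step 3.

**Lemma A.2.** *Let $\xi_t\sim\mathcal N(0,I_N)$ be independent of the past, and let $c_t$ be adapted with $|c_t|\le1\{\|\xi_t\|^2\le2N\}$. Suppose $k\ge2$, $1\le j\le k$ and $N^{k/2}\log N\le n\le N^k$. With probability $1-O(1/N)$,*
$$\Big\|\sum_{t\le n}\big(c_tH_j(\xi_t)-\mathbb E_{t-1}[c_tH_j(\xi_t)]\big)\Big\|_*^2\le C_k\,nN^{k/2}\log N .$$

### A.1 The upper bound

**Parameters.** Take $\epsilon<1$, choose $D$ from Lemma A.1, and set $J=\lceil16mD^2/\epsilon\rceil$. Let $Q$ bound the number of polynomials $q_\alpha$ in any block, and set $\eta=1/(6DQ)$. In Step 2 use policies within $\epsilon$ of the minimax value. Piecewise constant policies suffice because they are dense in $L^1(\gamma)$.

**The model of a block.** The matrix $V$ is determined by earlier blocks. Put $A=V^\top U$ and write $V_\perp^\top U=OB$ with $O^\top O=I$. With $\zeta=\xi O$ we have $XU=vA+\zeta B$.

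Let $\bar\mu$ be the average of the policies $\mu_t$ over the block. By Assumption 4.2, $\mathfrak m=(g,A,\mathbb E[\bar\mu\mid v,\zeta])$ is a model, where the expectation is over a fresh context. Expectations under $\mathfrak m$ equal block averages of the conditional expectations $\mathbb E_{t-1}$.

**The good event.** Define
$$T_{ij\alpha}=\frac1{n_0}\sum_t\mathbb E_{t-1}[\phi_i\,q_\alpha\,H_j(\xi_t)].$$
As $S$ runs through an orthonormal basis of symmetric tensors, the functions $q_\alpha(v)\langle S,H_j(\xi)\rangle$ are orthonormal. Since $|\phi_i|\le1$, the inequalities of Bessel and Jensen give
$$\sum_\alpha\|T_{ij\alpha}\|_F^2\le1 .$$

By (2), the truncation in Step 3 changes each conditional mean by at most $\eta/2$ in Frobenius norm, once $L$ and $d$ are large. The truncated weights are bounded by a constant. Take $n_0=Cd^{k/2}\log d$ with $C$ large. Lemma A.2 then gives $\|\widehat T_{ij\alpha}-T_{ij\alpha}\|_*\le\eta$ for all indices and blocks, with probability $1-o(1)$.

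By Chebyshev's inequality for martingales, with probability $1-o(1)$ all empirical $D$-tests are also within $1/D$ of their values under $\mathfrak m$. We work on both events. Then $T_{ij\alpha}$ is feasible in Step 3, so
$$\|\widetilde T_{ij\alpha}-T_{ij\alpha}\|_*\le3\eta,\qquad \sum_\alpha\|\widetilde T_{ij\alpha}\|_F^2\le2. \tag{5}$$

**Almost masked blocks.** If $\mathfrak m$ is $D$-almost masked, it belongs to $\mathcal M$. The members of $\mathcal M$ are pairwise $D$-close. By Lemma A.1, the recorded policy has sub-optimality at most $\varepsilon_k+2\epsilon$.

**Other blocks.** Suppose (3) fails for some $i,j,q,\omega$. Put $w=\omega BO^\top$, a vector of norm at most one in $\mathbb R^N$. Then $\sum_\alpha\langle T_{ij\alpha},w^{\otimes j}\rangle^2>D^{-2}$. By (4) and (5), the matrix $\Sigma=\sum_\alpha\widetilde T_{ij\alpha}\widetilde T_{ij\alpha}^\top$ satisfies
$$w^\top\Sigma w\ge\sum_\alpha\langle\widetilde T_{ij\alpha},w^{\otimes j}\rangle^2\ge\frac1{4D^2},\qquad \operatorname{tr}\Sigma\le2 .$$

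Let $P$ project onto the top $16D^2$ eigenvectors of $\Sigma$. All other eigenvalues are at most $1/(8D^2)$. Thus $w^\top\Sigma w\le2\|Pw\|^2+1/(8D^2)$, which gives $\|Pw\|^2\ge1/(16D^2)$.

Let $\Pi$ project $\mathbb R^{d-s}$ onto the span of the rows added in Step 4. Then
$$\|\Pi V_\perp^\top U\|_F^2\ge\|\omega BO^\top\Pi\|_F^2\ge\|Pw\|^2\ge\frac1{16D^2}.$$
The left side is the increase of $\|V^\top U\|_F^2$, a quantity that never exceeds $m$. There are therefore at most $16mD^2\le\epsilon J$ such blocks.

Altogether, $\mathbb E\,\mathrm{SubOpt}(\hat\pi)\le\varepsilon_k+3\epsilon+o(1)$. Rescaling $\epsilon$ proves (i). ∎

### A.2 The lower bound

**Instances.** Choose $k$-masked models $\mathfrak m_1,\dots,\mathfrak m_M$ with a common visible law and risk above $\varepsilon_k-\epsilon/2$. Write $X=[v,\xi]$, where $v$ consists of the first $s$ columns.

Pick one model uniformly, and pick a uniformly random orthonormal frame $O\in\mathbb R^{(d-s)\times m}$. Use the features $U=\binom{A}{OB}$ and the behaviour policy $\mu(\cdot\mid v,\xi O)$. Call the resulting law of a sample $P_O$. Under the reference law $P_0$, the triple $(v,a,r)$ has the visible law and $\xi$ is an independent Gaussian. The law $P_0$ is the same for all $M$ models.

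**Correlations.** The likelihood ratio is $L_O=p(a,r\mid v,\xi O)/p(a,r\mid v)$. If $p(r\mid h)$ denotes the feedback density, then
$$\mathbb E_0L_O^2\le\chi:=K\int\sup_{h\in[0,1]}p(r\mid h)\,dr<\infty .$$
By (1), for fixed $(v,a,r)$ the function $L_O-1$ has no Hermite component of degree at most $k$ in $\xi O$.

Let $O'$ be an independent frame and put $\rho=\|O^\top O'\|$. The cross-covariance of $\xi O$ and $\xi O'$ has norm $\rho$, and it acts on degree-$j$ components through its $j$th tensor power. Therefore
$$|\mathbb E_0(L_O-1)(L_{O'}-1)|\le\chi\rho^{k+1}. \tag{6}$$

Set $\beta=\delta/(2k+2)$ and $\rho_0=d^{\beta-1/2}$. Then $n\chi\rho_0^{k+1}=o(1)$. Each entry of $O^\top O'$ is distributed as a coordinate of a random unit vector, so $P(\rho>\rho_0)\le Ce^{-cd^{2\beta}}$.

**Queries.** Fix a query $\Phi$. Let $\mathcal B$ be the set of frames for which $\mathbb E_O\Phi-\mathbb E_0\Phi>\sqrt{\operatorname{Var}_0\Phi/(2n)}$. If $P(\mathcal B)>0$, Cauchy–Schwarz and (6) give
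$$\frac1{2n}\le\big\|\mathbb E[L_O-1\mid O\in\mathcal B]\big\|_{L^2(P_0)}^2\le\chi\rho_0^{k+1}+\frac{\chi\,P(\rho>\rho_0)}{P(\mathcal B)^2}.$$
Hence $P(\mathcal B)\le e^{-cd^{2\beta}}$ for large $d$. Deviations of the other sign are treated identically.

Outside these two sets, $p=\mathbb E_O\Phi$ and $\Delta=|p-\mathbb E_0\Phi|$ satisfy $\Delta^2\le(p(1-p)+\Delta)/(2n)$. So $\mathbb E_0\Phi$ is a valid answer.

Fix the learner's coins and run it with exact answers from $P_0$. By a union bound, this whole run is valid for $P_O$ with probability $1-o(1)$. Its output $\pi$ is independent of the model and of $O$.

**Value of the output.** Let $F_O=g_a(z)-\mathbb E[g_a(z)\mid v]$. The argument for (6), applied from degree one, shows that the average of $F_O$ over frames has squared $L^2$ norm at most $\mathbb E\rho=o(1)$. Averaged over $O$, the value of $\pi$ is therefore within $o(1)$ of the value of the policy $\mathbb E[\pi\mid v]$. That policy has average sub-optimality at least $\mathcal R(\mathfrak m_1,\dots,\mathfrak m_M)$. This proves (ii). ∎

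**Low-degree tests.** Fix a model and average the $n$-sample likelihood ratio over $O$. Project it onto sums of functions of at most $d^\beta$ samples. By (6), the projection has squared norm at most $\mathbb E\sum_{0\le i\le d^\beta}(n\chi\rho^{k+1})^i=1+o(1)$. Such statistics cannot separate any of the models from $P_0$.

## B Proof of Lemmas in Section A

### B.1 Proof of Lemma A.1

**Lemma B.1.** *Fix $M$. For each $D$, take $M$ models that are $D$-almost masked and pairwise $D$-close, with any number $s_D$ of visible features. Along a subsequence, their risk and their matrices $B$ converge to those of $M$ models that are $k$-masked and have a common visible law.*

*Proof.* The columns of the $M$ matrices $A$ span at most $mM$ dimensions. Rotate the visible coordinates so that this span lies in the first $mM$ of them. Average each $\mu$ over the other coordinates, or add unused coordinates if $s_D<mM$. These operations preserve coverage, (3), closeness, $B$ and the risk. We may thus assume $s_D=mM$.

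Pass to a subsequence along which, for each model, $g$ converges locally uniformly, $A$ converges, and $\mu$ converges weak-$*$ in $L^\infty(\gamma)$. Then $B$ converges, and the risk converges by dominated convergence.

Coverage passes to the limit. Consider the set of $(v,\zeta)$ where the limiting set of optimal arms equals $S$. At each such point, the optimal arms along the sequence eventually lie in $S$. Integrating over measurable subsets shows that the limiting $\mu(S\mid v,\zeta)$ is at least $1/\kappa$ almost everywhere on this set.

Each expectation in (3), including the case $j=0$, has the form $\sum_a\mathbb E[\mu(a\mid v,\zeta)F_a(v,\zeta)]$, where $F_a$ converges in $L^1(\gamma)$. These expectations therefore converge. In the limit, all test values agree across the models, and the left side of (3) vanishes.

Polynomials are dense in $L^2(\gamma)$, and the $\phi_i$ determine finite signed measures. The functions $\langle H_j(\zeta),(\omega B)^{\otimes j}\rangle$ with $1\le j\le k$ span the centred polynomials in $e$ of degree at most $k$. Hence the visible laws agree and (1) holds. ∎

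*Proof of Lemma A.1.* Suppose that for every $D$ some family violates the claim. Policies form a weak-$*$ compact convex set, and sub-optimality is affine and continuous on it. So a finite subfamily already violates the claim. The minimax theorem gives a distribution on that subfamily with
$$\mathbb E_v\min_a\mathbb E_{\mathfrak m}\,\mathrm{gap}_{\mathfrak m}(v,a)>\varepsilon_k+\epsilon .$$

Draw $M=\lceil4K/\epsilon^2\rceil$ models independently from this distribution. For each $v$, the expected largest error among the $K$ empirical mean gaps is at most $\sqrt{K/M}\le\epsilon/2$. Some draw therefore has risk at least $\varepsilon_k+\epsilon/2$. Since $M$ does not depend on $D$, Lemma B.1 contradicts the definition of $\varepsilon_k$. ∎

### B.2 Proof of Lemma A.2

We use two results for $d_1\times d_2$ matrices.

- *Freedman's inequality* (Tropp, 2011). Suppose martingale differences $Z_t$ satisfy $\|Z_t\|\le R$, and both $\sum\mathbb E_{t-1}Z_tZ_t^\top$ and $\sum\mathbb E_{t-1}Z_t^\top Z_t$ have norm at most $\lambda^2$. Then some partial sum has norm at least $x$ with probability at most $(d_1+d_2)\exp\big(-\frac{x^2/2}{\lambda^2+Rx/3}\big)$.
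- *Gaussian series* (Tropp, 2012). If $\sum S_iS_i^\top$ and $\sum S_i^\top S_i$ have norm at most $\lambda^2$, then $P(\|\sum\xi_iS_i\|\ge\lambda x)\le(d_1+d_2)e^{-x^2/2}$.

All dimensions below are polynomial in $N$. Freedman's inequality thus gives the bound $C(\lambda\sqrt{\log N}+R\log N)$ with probability $1-1/N$.

Let $Y_t$ be the summands in the lemma and $S_t$ their partial sums. The tensor $H_j(\xi)$ is a fixed linear combination of symmetrizations of $\xi^{\otimes(j-2i)}\otimes I^{\otimes i}$. Hence, when $\|\xi\|^2\le2N$,
$$\|H_j(\xi)\|_F\le CN^{j/2},\qquad\|\nabla H_j(\xi)\|_F\le CN^{j/2}. \tag{7}$$

By (2) and (7), $\|Y_t\|_F\le CN^{j/2}$ and $Y_t$ has conditional covariance at most the identity. Consequently, the variance matrices of any predictable linear image of $Y_t$ are at most those obtained from a tensor with independent standard Gaussian entries.

**Even $j$, and $j=1$.** For even $j$, apply Freedman's inequality to the square unfolding, with variance $nN^{j/2}$ and increments $CN^{j/2}$. For $j=1$, use variance $nN$ and increments $C\sqrt N$. Both give the claim.

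**Odd $j=2\ell+1\ge3$.** Put $b=N^\ell$ and view the slices as $b\times b$ matrices. Every square unfolding of $\Omega$ is the same positive semidefinite matrix of trace one. Expanding $\sum_iS_{n,i}\otimes S_{n,i}$ therefore gives
$$\|S_n\|_*^2\le\Big\|\sum_tE_t\Big\|+2\Big\|\sum_tZ_t\Big\|,$$
where, using Kronecker products for $Z_t$,
$$E_t=\sum_i\operatorname{vec}(Y_{t,i})\operatorname{vec}(Y_{t,i})^\top,\qquad Z_t=\sum_iS_{t-1,i}\otimes Y_{t,i}.$$

We have $0\preceq E_t\preceq CN^jI$ and $\mathbb E_{t-1}E_t\preceq NI$. Freedman's inequality, applied after centring, gives
$$\Big\|\sum_tE_t\Big\|\le C(nN+N^j\log N)\le CnN^{k/2}.$$

Next, apply Freedman's inequality to the horizontal and vertical concatenations of the slices. With probability $1-2/N$, for all $t$,
$$\Big\|\sum_iS_{t,i}S_{t,i}^\top\Big\|,\ \Big\|\sum_iS_{t,i}^\top S_{t,i}\Big\|\le\lambda^2:=CnNb\log N. \tag{8}$$
Set $Z_t=0$ whenever (8) fails at time $t-1$. This change is predictable. The Gaussian comparison bounds both variance matrices of $Z_t$ by $\lambda^2bI$, so the total variance is at most $Cn^2N^j\log N$.

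It remains to bound the increments. Under (8), the operator Cauchy–Schwarz inequality gives $\|\sum_iS_{t-1,i}\otimes F_i\|\le\lambda\|F\|_F$ for every tensor $F$. The $i$th slice of $\sqrt j\,H_j$ equals $\xi_iH_{j-1}-\partial_iH_{j-1}$. Using (7), and (2) for the conditional mean, we get
$$\|Z_t\|\le Cb\Big(\Big\|\sum_i\xi_{t,i}S_{t-1,i}\Big\|+\lambda\Big).$$
By the Gaussian series bound, this is at most $Cb\lambda\sqrt{\log N}$ outside an event of conditional probability $N^{-10k}$.

Set $Z_t$ to zero on that event and recentre. Since always $\|Z_t\|\le C\lambda N^{j/2}$, the total recentring is $O(1)$. Freedman's inequality now yields, with probability $1-O(1/N)$,
$$\Big\|\sum_tZ_t\Big\|\le CnN^{j/2}\big(\log N+\sqrt{b/n}\,\log^2N\big).$$
Since $b/n\le N^{-1/2}$, the lemma follows. ∎

## C Proof of Theorem 4.2

For a model, put $\mathcal A(v)=\{a:P(a\mid v)>0\}$ and $c_a(v)=\mathbb E[r\mid v,a]$.

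**Lemma C.1.** *Suppose every $k$-masked model satisfies $\mathbb E[(g_a(z)-c_a(v))^2\mid v]\le\tau^2$ for almost every $v$ and all $a\in\mathcal A(v)$. Then $\varepsilon_k\le2\sqrt K\tau$.*

*Proof.* The policy $\arg\max_{a\in\mathcal A(v)}c_a(v)$ depends only on the visible law. By coverage, $\mathcal A(v)$ almost surely contains an optimal arm. The policy therefore loses at most $2\,\mathbb E\max_{a\in\mathcal A(v)}|g_a-c_a|\le2\sqrt K\tau$. ∎

**Part (a).** Take a $2$-masked model and let $\mathcal E$ be the range of $B$. We show that $f$ is invariant under translations by $\mathcal E$. Lemma C.1 then applies with $\tau=0$.

The characteristic function of the noise never vanishes, and $\psi$ is injective. So (1) remains true when we condition on $(v,a,f(z_a))$ instead of $(v,a,r)$.

Let $y=vA$ and $\mathcal E_0=\{e\in\mathcal E:\|e\|^2\le m\}$. The event
$$\{a=1,\ f(z_1)\notin f(y_1+\mathcal E_0)\} \tag{9}$$
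is determined by $(v,a,f(z_a))$. On it, $\|e_1\|^2>m\ge\mathbb E\|e_1\|^2$. By (1), it has probability zero.

Suppose $f$ is not invariant. The support of $y_1$ and the space $\mathcal E$ together span $\mathbb R^m$. So $f$ is nonconstant on $y_1+\mathcal E$ for some $y_1$ in that support.

If $f$ is a polynomial, it is unbounded there. If $f$ is homogeneous, scaling $y_1$ makes its oscillation there exceed $2\Lambda\sqrt m$. In both cases, the interval $f(y_1+\mathcal E)$ strictly contains the compact interval $f(y_1+\mathcal E_0)$.

Choose $e_1$ so that $f(y_1+e_1)$ lies outside the smaller interval and exceeds $\inf f$. Choose the other rows with strictly smaller values of $f$. These conditions are open in the support of $(y,e)$, so they hold with positive probability. Arm 1 is then the unique optimum and is logged with probability at least $1/\kappa$. This gives (9) positive probability, a contradiction.

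**Part (b).** In a $k$-masked model, fix $v$ and $a\in\mathcal A(v)$. The function $p=f(z_a)-\psi^{-1}(c_a)$ is a polynomial of degree at most $k$ in $e$. By (1),
$$0=\mathbb E[(r-c_a)\,p\mid v,a]=\mathbb E[(\psi(f(z_a))-c_a)\,p\mid v,a].$$
The last integrand is positive wherever $p\ne0$. So $p$ vanishes on a set of positive Gaussian measure, and hence identically. Lemma C.1 gives $\varepsilon_k=0$.

For the second claim, minimize the coercive function $\mathbb E\log\cosh(f/2)$ over monic polynomials $f$ of degree $k$ in one variable. At the minimum, $\psi(f)-\frac12$ is orthogonal to all polynomials of lower degree. With uniform logging and $s=0$, this gives a $(k-1)$-masked model of positive risk.

**Part (c).** Fix $v$ and $a\in\mathcal A(v)$. Put $F(\zeta)=g_a(vA+\zeta B)$, let $\nu$ be the law of $\zeta$ given $(v,a)$, and let $\ell=\lfloor k/2\rfloor$. The measures $\nu$ and $\gamma$ have the same moments up to degree $2\ell$.

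Convolve $F$ with a probability density whose Fourier transform is supported in the ball of radius $\lambda$ and whose first absolute moment is at most $C/\lambda$. This changes $F$ by at most $C\Lambda/\lambda$. By Bernstein's inequality for band-limited functions, the result has $\ell$th directional derivatives at most $\lambda^\ell$. Its Taylor polynomial $p$ of degree $\ell-1$ therefore satisfies
$$\|F-p\|\le\tau:=C\Lambda/\lambda+\lambda^\ell(Km+2\ell)^{\ell/2}/\ell!$$
in both $L^2(\nu)$ and $L^2(\gamma)$. Taking $\lambda=c\sqrt\ell$ with $c$ small gives $\tau\le C/\sqrt k$.

By (1), $\mathbb E_\nu[(F-c_a)p]=0$. Hence $\|F-c_a\|_\nu^2=\mathbb E_\nu[(F-c_a)(F-p)]$, so $\|F-c_a\|_\nu\le\tau$. Finally,
$$\|F-c_a\|_\gamma\le\tau+\|p-c_a\|_\gamma=\tau+\|p-c_a\|_\nu\le3\tau .$$
Lemma C.1 completes the proof. ∎

## D Proof of Theorem 4.3

We may assume $n\ge Cd\log d$, since otherwise the bound is trivial. Split the log into three consecutive parts of equal length.

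Write $f=\sum_ib_i\sigma(\langle w_i,\cdot\rangle)$ and $h_W=\psi\circ f$. Let $\nu_t$ be the law of $x_{t,a_t}$ given the past. With $x'$ an independent Gaussian, coverage gives
$$\nu^\circ/\kappa\le\nu_t\le K\gamma,\qquad \nu^\circ(dx):=P(f(x')<f(x))^{K-1}\gamma(dx). \tag{10}$$

**Step 1: the subspace.** The $w_i$ are independent, so $f$ is not invariant in any nonzero direction of their span. The proof of Theorem 4.2(a) then shows that every $2$-masked model has $B=0$. By Lemma B.1 with $M=1$, for every $\delta_0>0$ there is $D$ such that $D$-almost masked models have $\|B\|\le\delta_0$.

Run Algorithm 1 on the first part with $k=2$ and $J>16mD^2$. By Section A.1, with probability $1-o(1)$ some block is almost masked. The final $V$ has constant dimension and satisfies $\|V_\perp^\top U\|\le\delta_0$.

**Step 2: a starting point.** We first check identifiability. Suppose another such network $f'$ equals $f$ on the open set $\{f>\inf f\}$. If $m=1$ and $b_1=1$, the parameters clearly agree.

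Otherwise each hyperplane $w_i^\perp$ meets this set. Matching the jumps of the gradients gives $(b_i',w_i')=(b_i,\pm w_i)$ after a permutation. Then $f-f'$ is the sum of $b_i\langle w_i,\cdot\rangle$ over the flipped neurons. By independence, no neuron is flipped.

Any two networks can be rotated into $\mathbb R^{2m}$. Restrict their singular values to $[1/(2\Lambda),2\Lambda]$. Compactness and Fatou's lemma then show that, for each $\delta_1>0$, a small enough $L^2(\nu^\circ)$ distance between the rewards forces equal signs and $\|W'-W\|_F\le\delta_1$, up to permutation.

On the second part, minimize squared loss over a constant-size net of such networks with weights in the span of $V$. By Chebyshev's inequality, all empirical losses are within $o(1)$ of their averaged conditional means, with probability $1-o(1)$. Take $\delta_0$ and the mesh small. By (10), the minimizer $W_0$ has the correct signs and satisfies $\|W_0-W\|_F\le\delta_1$.

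**Step 3: SGD.** For $W'=W+\Delta$ put $G_\theta(x)=\langle\nabla h_{W+\theta\Delta}(x),\Delta\rangle$, where $\theta\in[0,1]$ and the gradient is in the weights. An activation changes with probability $O(\|\Delta\|_F)$, and $\psi'$ is Lipschitz. Hölder's inequality therefore gives
$$\|G_\theta-G_0\|_{L^2(\gamma)}\le C\|\Delta\|_F^{5/4}.$$

Consider the set where $\langle w_i,x\rangle\in[1,2]$ and all other neurons are inactive. Its Gaussian measure is bounded below. On it, $\psi'(f)$ and $d\nu^\circ/d\gamma$ are bounded below, and $G_0=b_i\psi'(f)\langle\Delta_i,x\rangle$. Gaussian anti-concentration, summed over $i$, gives $\int G_0^2\,d\nu^\circ\ge c\|\Delta\|_F^2$.

Since $h_{W'}-h_W=\int_0^1G_\theta\,d\theta$, inequality (10) yields
$$\int(h_{W'}-h_W)\,G_1\,d\nu_t\ge c\|\Delta\|_F^2-C\|\Delta\|_F^{9/4}\ge c_0\|\Delta\|_F^2$$
whenever $\|\Delta\|_F\le2\delta_1$, for a small enough constant $\delta_1$.

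On the third part, run SGD on $\frac12(h_{W'}(x_{t,a_t})-r_t)^2$ with step $1/(c_0t)$, projecting onto the ball of radius $\delta_1$ about $W_0$. The stochastic gradient has second moment at most $Cd$. So for $t\ge2$,
$$\mathbb E\|\Delta_{t+1}\|_F^2\le(1-2/t)\,\mathbb E\|\Delta_t\|_F^2+Cd/t^2 .$$
By induction and Markov's inequality, the final iterate satisfies $\|\Delta\|_F^2\le Cd/n$ with probability at least $0.999$.

**Step 4: the policy.** Act greedily for the fitted network. Except with probability $1/n$ over a fresh context, all $K$ values of $f$ are estimated within $\tau=C\|\Delta\|_F\sqrt{\log n}$. The loss is then at most $2\tau$, and it is zero unless $0<f(x_a)-f(x_{a'})\le2\tau$ for some pair of arms.

On each nonempty activation pattern, $f$ is a linear form of norm at least $1/\Lambda$. So the law of $f(x)$ consists of an atom at zero and a bounded density. The event above thus has probability $O(\tau)$, and
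$$\mathrm{SubOpt}(\hat\pi)\le C\tau^2+\frac1n\le C\,\frac{d\log n}{n}.\qquad∎$$
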